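# Functional prediction of stationary Gaussian processes without spectral assumptions: the minimax rate up to logarithms

Claude

*Autonomous unpublished manuscript*

**Summary.** A continuous-time process, observed without noise on $[0,n]$, is cut into $n$ curves, and the next curve is to be predicted in $L^2(0,1)$. We construct one predictor for the class of all zero-mean, mean-square continuous, stationary Gaussian processes. Its mean-square error exceeds that of the best predictor based on the last curve, computed with the true covariance, by at most $K\sigma^2(\ln n)^{20}/n$. Here $\sigma^2$ is the variance and $K$ is an absolute constant. Nothing is assumed about eigenvalues, smoothness, mixing or ergodicity, and no autoregressive model has to hold. The order $1/n$ cannot be improved on this class. Without Gaussianity, no uniform rate exists, even relative to the best linear predictor.

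*Key words:* continuous-time prediction; functional time series; logarithmic integral; minimax rate.

## 1. Introduction

Autoregressive Hilbertian (ARH) processes were conceived by Bosq (1991) as a way to forecast a continuous-time process over a whole time interval. The path is cut into curves, and each curve is regressed on the preceding one. This requires inverting the autocovariance operator $C$, which is an ill-posed problem. Bosq (2000) obtained strong consistency by projection, with a truncation parameter tied to the eigenvalues of $C$ and their gaps. Resolvent estimators were introduced by Mas (2000), and mean-square rates were given by Guillas (2001). Álvarez-Liébana (2017) reviewed these methods and compared several of them numerically. Their performance depended markedly on the eigenvalue decay and on the truncation rule.

Later work has weakened the assumptions. Hörmann & Kidziński (2015) proved consistency without prescribing the eigenvalue decay. Caponera & Panaretos (2022) derived rates under source conditions. Mas & Roche (2026) found minimax prediction rates over regularity classes of ARH(1) processes. For polynomially decaying eigenvalues, those rates are powers of $n$ slower than $1/n$.

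The review by Álvarez-Liébana (2017) also recalls that the model has to be fitted to the process being cut. Already for the Ornstein–Uhlenbeck process, the autocorrelation operator $\rho(x)(t)=e^{-\theta t}x(1)$ is unbounded on $L^2(0,1)$, and the function space must be changed (Mourid, 1996; Álvarez-Liébana et al., 2016). A general stationary process need not be autoregressive of any finite order.

When the covariance is known, prediction from a finite stretch of a stationary Gaussian process is solved by Krein's theory (see Dym & McKean, 1976). For Gaussian sequences with unknown covariance, Györfi & Lugosi (2002) and Biau et al. (2010) proved universal consistency under ergodicity. Rates were obtained under conditions on the spectral density or the autoregressive coefficients (Goldenshluger & Zeevi, 2001; Godet, 2007; Espinasse et al., 2011).

We ask how well Bosq's original problem can be solved when nothing is known about the covariance. For zero-mean, mean-square continuous, stationary Gaussian processes, we prove that

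$$\frac{c}{n}\le \inf_{\widehat X_n}\ \sup_{\xi}\ \frac{{\rm E}\|X_n-\widehat X_n\|_H^2-{\rm E}\|X_n-{\rm E}[X_n\mid X_{n-1}]\|_H^2}{\sigma^2}\le \frac{K(\ln n)^{20}}{n}.$$

The supremum includes long-memory processes, singular spectra, arbitrarily rough processes and deterministic ones. To our knowledge, it was not previously known that this quantity tends to zero.

The difficulty is that a good prediction filter may need arbitrarily high frequencies, with gain growing almost exponentially in the frequency. We measure this gain, around each frequency, by a logarithmic integral. Where the integral is large, the corresponding frequency band can be extrapolated almost exactly. Where it is bounded, the most recent observations have little influence on a least-squares fit. A min-max recursion turns this alternative into a risk bound.

Several ingredients are borrowed. The logarithmic integral and Ingham's products are classical (see Koosis, 1988). The sampling formula with a Gaussian factor follows Schmeisser & Stenger (2007). Lemma 2 is in the spirit of the leverage bounds of Avron et al. (2019). The recursion is related to the forecasters of Forster (1999), Vovk (2001) and Azoury & Warmuth (2001), and to the relaxations of Rakhlin et al. (2012). Averaging sequential forecasts is standard (Cesa-Bianchi et al., 2004; Han et al., 2023, for stationary data).

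Section 2 sets the framework, Section 3 defines the predictor, and Section 4 states the results. Section 5 compares them with the ARH(1) theory. All proofs are in the Supplementary Material below (Sections S.1–S.3).

## 2. Stationary Gaussian functional time series framework

**Assumption A1.** $\xi=\{\xi_t,\ t\in\mathbb R\}$ is a real, measurable, zero-mean, mean-square continuous, stationary Gaussian process, with variance $\sigma^2>0$.

Let $H=L^2(0,1)$ and $X_i(t)=\xi_{i+t}$. A predictor is an $H$-valued Borel function of $X_0,\dots,X_{n-1}$. For $1\le p\le\infty$, put

$$\mathcal R_p={\rm E}\big\|X_0-{\rm E}[X_0\mid \xi_s,\ -p<s\le 0]\big\|_H^2 .$$

The norm of $L^2(J)$ is written $\|\cdot\|_J$. The letters $K,c$ denote positive absolute constants, which may change from line to line. In Sections 3, S.1 and S.2, $n$ exceeds a sufficiently large absolute constant $n_0$. We set

$$L=(\ln n)^2,\qquad \delta=e^{-L},\qquad \Omega=\text{the power of two in }[L^3,2L^3).$$

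Thus $n^K\delta^c\to0$, and $e^{-c\sqrt\Omega}\le\delta^4$ for large $n$.

A *filter* is a compactly supported finite complex measure $\nu$, identified with its transfer function $F(\omega)=\int e^{i\omega t}\nu(dt)$. It acts by $(F\xi)_s=\int\xi_{s+t}\,\nu(dt)$. If $\mu$ is the spectral measure of $\xi$, then ${\rm E}|(F\xi)_s|^2=\|F\|_\mu^2:=\int|F|^2d\mu$. Let $\mathcal P$ be the countable set of finite sums $\sum_j c_je^{-i\omega t_j}$, with $c_j\in\mathbb Q+i\mathbb Q$ and $t_j\in\mathbb Q\cap[0,1]$. For $m\in\mathbb R$, define

$$\mathcal I_m(F)=\int\frac{\ln(1+|F(\omega)|)}{\Omega^2+(\omega-m)^2}\,d\omega,\qquad v_m=\int\frac{\mu(d\omega)}{1+(\omega-m)^2}.$$

A *bump of width* $b$ is a smooth function $\psi$, supported in an interval of length $Kb$, with $|\psi^{(j)}|\le K^{j+1}(j!)^2b^{-j}$ for all $j\ge0$. Integration by parts gives $|\widehat\psi(\omega)|\le Kb\,e^{-c\sqrt{b|\omega|}}$.

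Fix a real even bump $g$ of width one, supported in $[-1,1]$, with $\int g^2=1/(2\pi)$. Put $G_m(\omega)=\widehat g(\omega-m)$. Parseval's identity and integration by parts give

$$\sum_{m\in\mathbb Z}G_m(\omega)^2=1\quad(\omega\in\mathbb R),\qquad |\widehat g(z)|\le Ke^{|\operatorname{Im}z|-c\sqrt{|z|}}\quad (z\in\mathbb C). \tag{1}$$

## 3. A componentwise min-max predictor, based on the Fourier basis

Fix a horizon $h\in(0,1]$. For $l\in\mathbb Z$, let $\omega_l=2\pi l$ and

$$y=Y\xi,\qquad Y(\omega)=\int_0^he^{i(\omega-\omega_l)t}dt .$$

Then $y_n$ is the $l$th Fourier coefficient of $X_n\mathbf 1_{(0,h)}$. Each coefficient is predicted separately, and $l$ is mostly omitted from the notation.

Put $\epsilon=n^{-2}$, $M=n-2$ and $T_i=i\epsilon$, for $0\le i\le M/\epsilon$. We first define a forecast of $y_{T_i}$ from the path on $[-2,T_i]$.

### 3.1. Decomposition into frequency bands

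Let $\mathcal M=\{m\in\mathbb Z:|m-\omega_l|\le n^2\}$ and $c_m=1+|m-\omega_l|$. For a vector $z=(z_m)_{m\in\mathcal M}$ of complex functions in the Sobolev space $H^1(0,M)$, put

$$y^z(s)=\sum_{m\in\mathcal M}e^{ims}z_m(s),\qquad N(z)=L^9\sum_{m\in\mathcal M}c_m\int_0^M\frac{|z_m|^2+|z_m'|^2}{1+s}\,ds .$$

The true band components are $z_m^*(s)=e^{-ims}(G_m^2y)_s$. At time $T$, they are known for $0\le s\le T-3$. We also use the filters $Y_m(\omega)=e^{2i\omega}G_m(\omega)Y(\omega)$, which are supported in $[1,4]$, and the data-based scale

$$a=n^{10}\Big|\int_0^1e^{-t-i\omega_lt}\,\xi_{t-1}\,dt\Big| .$$

### 3.2. Extrapolated bands

For $T\ge\Omega^2$, a *certificate* for the band $m$ at time $T$ is a filter $F\in\mathcal P$ such that

$$\mathcal I_m(F)\le30,\qquad \|F\xi\|_{[0,T]}\le a,\qquad \|(Y_m-F)\xi\|_{[0,T-4]}\le\delta a .$$

Let $S_T$ be the set of $m\in\mathcal M$ with no certificate. For $T<\Omega^2$, no certificates are issued and $S_T=\emptyset$. The set $S_T$ increases with $T$.

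At each time $T=T_i$, the following values are recorded for each band $m$:

- the observed values $z^*_m(s)$, for $0\le s\le T-3$;
- if a certificate exists, the values $e^{-ims}(G_mF\xi)_{s-2}$, for $T-3\le s\le T$, where $F$ is the first certificate in a fixed enumeration of $\mathcal P$.

Let $\mathcal K_i$ be the set of pairs $(z,V)$ satisfying two conditions:

- each $z_m$ is at uniform distance less than $\sqrt\delta\,a$ from all values recorded for the band $m$ up to time $T_i$;
- $V$ is a finite convex combination of filters $F\in\mathcal P$ with $\|F\xi\|_{[0,T_i]}\le a$ and $\mathcal I_m(F)\le30$ for every $m\in S_{T_i}$.

The sets $\mathcal K_i$ are convex and decreasing.

### 3.3. The min-max recursion

Write $A_j(f)=\epsilon^{-1}\int_{T_{j-1}}^{T_j}e^{i\omega_l(T_j-s)}f(s)\,ds$ and

$$\Phi_i(z,V)=\epsilon\sum_{j=1}^i|P_j-A_j(y^z)|^2-\|y^z-V\xi\|^2_{[0,T_i]}-N(z). \tag{2}$$

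Given $P_1,\dots,P_{i-1}$, choose $P_i\in\mathbb C$ to minimize $\sup_{\mathcal K_i}\Phi_i$. Take $P_i=0$ if $\mathcal K_i$ is empty.

The supremum is finite, because $\epsilon\sum_{j\le i}|A_j(f)|^2\le\|f\|^2_{[0,T_i]}$, $\|V\xi\|_{[0,T_i]}\le a$, and $N$ is coercive. It is strongly convex in $P_i$, so the minimizer is unique. The constraints on $z$ are open, so the supremum can be restricted to a fixed countable family of pairs. Hence $P_i$ is measurable.

Let $\widetilde P_i(\xi)$ be the projection of $P_i$ onto the disc of radius $a$ centred at zero. The predictor is

$$\widehat y_l=\frac{\epsilon}{M}\sum_{i=1}^{M/\epsilon}\widetilde P_i(\xi_{\,\cdot\,+n-T_i}),\qquad \widehat X_n(t)=\operatorname{Re}\sum_{l\in\mathbb Z}\widehat y_l\,e^{i\omega_lt}. \tag{3}$$

It is set to zero if the series diverges in $H$. It uses only the path on $[0,n]$.

## 4. Uniform rate of convergence

**Theorem 1.** *There is an absolute constant $K$ with the following property. For all integers $n\ge3$ and $p\ge1$, there is a predictor $\widehat X_n$, depending only on $n$ and $p$, such that every process satisfying **Assumption A1** obeys*

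$${\rm E}\|X_n-\widehat X_n\|_H^2\le\mathcal R_p+K\sigma^2\,\frac{p^2(\ln n)^{20}}{n}.$$

For $p=1$ and $n>n_0$, the predictor is (3) with $h=1$. Other values of $p$ are reached by a change of time unit.

**Corollary 1.** *Under **Assumption A1**, the same predictor satisfies*

$${\rm E}\big\|\widehat X_n-{\rm E}[X_n\mid\xi_s,\ s\le n]\big\|_H^2\le\mathcal R_p-\mathcal R_\infty+K\sigma^2\,\frac{p^2(\ln n)^{20}}{n}.$$

This follows from Theorem 1 by orthogonality. The difference $\mathcal R_p-\mathcal R_\infty$ vanishes when the curves form a Markov chain of order $p$, whether or not the autocorrelation operators are bounded. If it decays exponentially in $p$, the choice $p=\lceil(\ln n)^2\rceil$ gives the rate $(\ln n)^{24}/n$.

The next two results show that the power of $n$ is optimal and that Gaussianity cannot be dropped.

**Proposition 1.** *For every $n\ge3$, $p\ge1$ and every predictor, there is a process satisfying **Assumption A1** with ${\rm E}\|X_n-\widehat X_n\|_H^2\ge\mathcal R_p+c\,\sigma^2/n$.*

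**Proposition 2.** *Let $\mathcal R_1^{\rm lin}$ be the mean-square error of the best linear predictor of $X_1$ from $X_0$. For every $n$ and every predictor,*

$$\sup_\xi\ \sigma^{-2}\big({\rm E}\|X_n-\widehat X_n\|_H^2-\mathcal R_1^{\rm lin}\big)\ge\tfrac14,$$

*where $\xi$ ranges over the zero-mean, mean-square continuous, strictly stationary processes with $0<\sigma^2<\infty$.*

## 5. Comparison with the ARH(1) approaches

In the table, $C_j$ and $\phi_j$ are the eigenvalues and eigenvectors of $C$. Only the main conditions are listed.

| Approach | Setting | Guarantee |
|---|---|---|
| Bosq (2000); Álvarez-Liébana (2017) | Hilbert–Schmidt $\rho$; truncation tied to spectral gaps | Strong consistency |
| Guillas (2001) | Bounded $\rho$; $C_j=cj^{-\alpha}$ | $n^{-\alpha/(4\alpha+1)}$ |
| Mas & Roche (2026) | $C_j\asymp j^{-\alpha}$; $\lVert\rho\phi_j\rVert^2\asymp j^{-1-\beta}$, $\beta<\alpha$ | $n^{-(\alpha+\beta)/(\alpha+\beta+1)}$ |
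| Theorem 1, $p=1$ | Curves cut from any process satisfying **Assumption A1** | $(\ln n)^{20}/n$ |

The settings are not nested. Theorem 1 uses stationarity under all real shifts, so it does not cover a general ARH(1) process, nor seasonal curves. It also requires the whole path to be observed exactly. The predictor (3) shows what is statistically possible and is not proposed as a numerical method. We have not optimized the exponent 20 or the dependence on $p$, and we do not know whether a logarithmic factor is necessary.

---

# Supplementary Material

## S.1. Proof of Theorem 1

The proof uses Lemma 1 and Proposition 3 of Section S.2. Fix $h$ and $l$, and write $v=v_{\omega_l}$. Let $e_l$ be the distance in $L^2(\mu)$ from $Y$ to $\mathcal P$. By Parseval's identity and Gaussianity, $\sum_le_l^2$ is the error, integrated over $(0,h)$, of the best predictor from the last unit of time.

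Since $|Y(\omega)|\le K/(1+|\omega-\omega_l|)$, we have $e_l^2\le\|Y\|_\mu^2\le Kv$. Also, $v_m\le Kn^4v$ for $m\in\mathcal M$.

Choose $F^*\in\mathcal P$ with $\|Y-F^*\|_\mu^2\le e_l^2+v/n$. For each $m\in\mathcal M$ with $\mathcal I_m(F^*)>30$, Lemma 1 gives $F_m\in\mathcal P$ such that

$$\mathcal I_m(F_m)\le30,\qquad \|Y_m-F_m\|_\mu\le Kn^2\delta^2\sqrt v .$$

**Step 1: a likely event.** Let $E_1=\{a\ge n^3\sqrt v\}$. The Gaussian integral defining $a$ has second moment between $cv$ and $Kv$. Its real or imaginary part therefore has variance at least $cv$, so ${\rm P}(E_1^c)\le Kn^{-7}$.

Let $E_2$ be the event on which:

- the conclusions of Proposition 3 hold for all $m\in\mathcal M$;
- $\|F^*\xi\|_{[0,M]}$, all $\|Y_m\xi\|_{[0,M]}$, and all $|A_j(y^{z^*})|$ are at most $n\sqrt v$;
- $\|(Y_m-F_m)\xi\|_{[0,M]}\le\delta\sqrt v$ whenever $F_m$ is defined.

Gaussian tail bounds for the second item and Markov's inequality for the third give ${\rm P}(E_2^c)\le n^K\delta$. Steps 2–4 take place on $E_1\cap E_2$.

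**Step 2: $(z^*,F^*)$ belongs to every $\mathcal K_i$.** If $\mathcal I_m(F^*)>30$, then $F_m$ is a certificate at all times in $[\Omega^2,M]$, so $m$ never enters $S_T$. Hence $F^*$ satisfies the constraints on $V$.

Let $F$ be any certificate for $m$ at time $T$. Then $Y_m-F\in\mathcal C_m$, the class in Proposition 3, and $\|(Y_m-F)\xi\|_{[0,T]}\le2a$. Moreover, $(G_m^2y)_s=(G_mY_m\xi)_{s-2}$. By Proposition 3(ii), the extrapolated values differ from $z_m^*$ by at most $n^K\delta a<\sqrt\delta\,a$.

**Step 3: $\Phi_i$ is almost concave on $\mathcal K_i$.** Put $T=T_i$. Take $(z,V)$ and $(\tilde z,\widetilde V)$ in $\mathcal K_i$, and let $w=z-\tilde z$ and $\eta=(V-\widetilde V)\xi$. We claim that

$$2\Big|\int_0^T\overline{y^w}\,\eta\Big|\le N(w)+\|\eta\|^2_{[0,T]}+\gamma,\qquad \gamma=n^K\sqrt\delta\,a^2. \tag{4}$$

Wherever a value has been recorded for the band $m$, we have $|w_m|\le2\sqrt\delta\,a$. Since $\|\eta\|_{[0,T]}\le2a$, these parts of the integral total at most $n^K\sqrt\delta\,a^2$.

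What remains are integrals over $I_T=[\max(T-3,0),T]$, for bands such that $m\in S_T$ or $T<\Omega^2$. In both cases, for every interval $I\subset I_T$,

$$\Big|\int_Ie^{-ims}\eta_s\,ds\Big|\le\Xi:=\frac{2L^4}{\sqrt{1+T}}\|\eta\|_{[0,T]}+n^K\delta a .$$

In the first case this is Proposition 3(i), applied to $\eta/2$. In the second it is the Cauchy–Schwarz inequality.

Let $I_T'\subset[0,M]$ be an interval of length 3 containing $I_T$. Integration by parts bounds the contribution of the band $m$ by $K\|w_m\|_{H^1(I'_T)}\,\Xi$. Since $\sum_m1/c_m\le K\ln n$,

$$\sum_m\|w_m\|_{H^1(I_T')}\le K\big(\ln n\,(1+T)L^{-9}N(w)\big)^{1/2}.$$

The remaining integrals thus total at most $K(\ln n/L)^{1/2}N(w)^{1/2}\big(\|\eta\|_{[0,T]}+n^K\delta a\big)$. As $\ln n/L\to0$, (4) follows.

**Step 4: a pathwise regret bound.** Let $\Psi_i=\sup_{\mathcal K_i}\Phi_i$, so that $\Psi_0\le0$. We show that $\Psi_i\le\Psi_{i-1}+\gamma$.

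Write $\Phi_i(P;x)$ for (2) with $P_i=P$ and $x=(z,V)$. This is a quadratic function of $x$. Its homogeneous quadratic part is

$$\epsilon\sum_{j\le i}|A_j(y^w)|^2-\|y^w-\eta\|_{[0,T_i]}^2-N(w).$$

By (4), this is at most $\gamma$ at any difference of two points of $\mathcal K_i$.

Let $\pi$ be a finitely supported probability on $\mathcal K_i$, with mean $\bar x=(\bar z,\bar V)$. Choose $P=A_i(y^{\bar z})$, so that the $i$th square in (2) vanishes at $\bar x$. Then

$$\int\Phi_i(P;x)\,\pi(dx)\le\Phi_i(P;\bar x)+\gamma\le\Phi_{i-1}(\bar x)+\gamma\le\Psi_{i-1}+\gamma .$$

By the minimax theorem for finitely many convex functions, any finite number of the compact discs $\{P:\Phi_i(P;x)\le\Psi_{i-1}+\gamma\}$, $x\in\mathcal K_i$, have a common point. Hence all of them do, which proves the claim.

By Step 2, we may evaluate the last $\Phi_i$ at $(z^*,F^*)$. Projection onto the disc can only reduce the errors, because $|A_j(y^{z^*})|\le a$. Therefore

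$$\epsilon\sum_j|\widetilde P_j-A_j(y^{z^*})|^2\le\|y^{z^*}-F^*\xi\|^2_{[0,M]}+N(z^*)+n^3\gamma . \tag{5}$$

**Step 5: expectations.** On $E_1^c$ we have $|\widetilde P_j|^2\le n^6v$. We always have $|\widetilde P_j|\le a$, ${\rm E}a^4\le Kn^{40}v^2$ and ${\rm E}|A_j(y^{z^*})|^4\le Kv^2$. So the complement of $E_1\cap E_2$ contributes at most $Kv/n$ to each ${\rm E}|\widetilde P_j-A_j(y^{z^*})|^2$.

Put $r_l=\int\big(n^4+(\omega-\omega_l)^2\big)^{-1}\mu(d\omega)$. Inspection of the transfer functions, using (1), the bound on $Y$ and $\epsilon=n^{-2}$, gives

$${\rm E}|y_s-y^{z^*}(s)|^2\le Kr_l,\qquad {\rm E}|y_{T_j}-A_j(y^{z^*})|^2\le Kr_l .$$

Since $|Y(\omega)|\le K(1+|\omega-m|)/c_m$, we also have

$${\rm E}\big(|z_m^*|^2+|(z_m^{*})'|^2\big)=\int\big(1+(\omega-m)^2\big)G_m^4|Y|^2\,d\mu\le Kv_m/c_m^2 .$$

By stationarity and Jensen's inequality, ${\rm E}|\widehat y_l-y_n|^2\le(\epsilon/M)\sum_j{\rm E}|\widetilde P_j-y_{T_j}|^2$. Take expectations in (5), and use $(\alpha+\beta)^2\le(1+1/n)\alpha^2+(1+n)\beta^2$ twice. This yields

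$${\rm E}|\widehat y_l-y_n|^2\le e_l^2+K\Big(\frac{v_{\omega_l}}n+nr_l+\frac{L^9\ln n}{n}\sum_{|m-\omega_l|\le n^2}\frac{v_m}{1+|m-\omega_l|}\Big).$$

Now $\sum_lv_{\omega_l}+\sum_mv_m\le K\sigma^2$ and $\sum_lr_l\le K\sigma^2/n^2$. Summing over $l$,

$${\rm E}\|X_n\mathbf 1_{(0,h)}-\widehat X_n\|_H^2\le\sum_le_l^2+K\sigma^2L^{10}/n . \tag{6}$$

In particular, the series in (3) converges almost surely.

**Step 6: general $p$.** If $\lfloor n/p\rfloor>n_0$, take $p$ as the time unit. Apply (6), with $h=1/p$, to the last $\lfloor n/p\rfloor$ units of the record. Returning to the original unit multiplies the integrated errors by $p$, and gives the theorem. Otherwise use the zero predictor, whose error $\sigma^2$ is at most $K\sigma^2p/n$. ∎

## S.2. Auxiliary results on filters and Gaussian sample paths

### S.2.1. A large logarithmic integral allows extrapolation

**Lemma 1.** *If $F\in\mathcal P$ and $\mathcal I_m(F)>30$, there is $F'\in\mathcal P$ with $\mathcal I_m(F')\le30$ and $\|Y_m-F'\|_\mu\le\delta^2(\sqrt{v_m}+\|F\|_\mu)$.*

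*Proof.* By continuity, there is $\theta\in(0,1)$ such that

$$\int\frac{\frac12\ln(1+\theta^2|F|^2)}{\Omega^2+(\omega-m)^2}\,d\omega=8\pi .$$

For some $q$, the filter $F$ is a polynomial of degree at most $q$ in $e^{-i\omega/q}$. By the Fejér–Riesz theorem, $1+\theta^2|F|^2=|O|^2$ on $\mathbb R$. Here $O$ is a polynomial of the same kind, with no zero in the closed unit disc.

In the lower half-plane, $\ln|O|$ is the Poisson integral of its nonnegative boundary values. If $|z-m|=\Omega$, then $|z-\omega|^2\le2(\Omega^2+(\omega-m)^2)$. Hence $|O(z)|\ge e^{4|\operatorname{Im}z|}$ on the lower half of this circle. By (1), $|Y_m(z)|\le Ke^{4|\operatorname{Im}z|-c\sqrt{|z-m|}}$.

Let

$$\kappa(t)=\frac1{2\pi}\int \frac{Y_m(\omega)}{O(\omega)}e^{-i\omega t}\,d\omega .$$

Since $1/O$ is an absolutely convergent power series in $e^{-i\omega/q}$, $\kappa$ vanishes for $t>4$. For $t\ge0$, replace the segment $[m-\Omega,m+\Omega]$ by the lower semicircle. On the whole new contour, the integrand is at most $Ke^{-c\sqrt{|z-m|}}$ in modulus. So $e^{imt}\kappa(t)$ and its derivative are bounded by $\delta^3$ for $t\ge0$. Therefore

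$$B(\omega)=\int_0^4\kappa(t)e^{i\omega t}dt\quad\text{satisfies}\quad |B(\omega)|\le \frac{K\delta^3}{1+|\omega-m|}.$$

The filter $O$ is supported in $[-1,0]$, so the kernels of $OB$ and $Y_m$ agree for $t>0$. Thus $F''=Y_m-OB$ is supported in $[-1,0]$, and

$$\|Y_m-F''\|_\mu^2=\int(1+\theta^2|F|^2)|B|^2d\mu\le K\delta^6(v_m+\|F\|_\mu^2).$$

Also, $1+|F''|\le K|O|$, so $\mathcal I_m(F'')\le8\pi+K/\Omega<30$. Finally, approximate $F''$ boundedly and pointwise by elements of $\mathcal P$, and use dominated convergence. ∎

### S.2.2. Growth of a Gaussian path outside an interval

Write $d_J(x)$ for the distance from $x$ to an interval $J$.

**Lemma 2.** *Let $\eta$ be a real, zero-mean, mean-square continuous, stationary Gaussian process. For every $u>0$, every $x\in\mathbb R$ and every interval $J$ of length $T>0$,*

$${\rm P}\Big(|\eta_x|>17\sqrt{u/T}\;e^{8\sqrt{u\,d_J(x)/T}}\,\|\eta\|_J\Big)\le2e^{-u}.$$

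*Proof.* Consider first a nonzero stationary Gaussian sequence. Let $\Gamma$ be the covariance matrix of $\eta_1,\dots,\eta_q$, and let $S=\sum_{j\le q}\eta_j^2$. Assume that $\alpha:=e^{4u/q}-1\le1$. Choose $\lambda>0$ with $\det(I+\Gamma/\lambda)=e^{4u}$. Since ${\rm E}e^{-S/(2\lambda)}=e^{-2u}$,

$${\rm P}(S\le2u\lambda)\le e^{-u}. \tag{7}$$

Add independent white noise of variance $\lambda$ to the sequence. Let $A$ be the order-$q$ prediction-error polynomial of the sum. Then $A(0)=1$, and $A$ has no zero in the closed unit disc.

Prediction-error variances decrease with the order, and those of orders $0,\dots,q-1$ have product $\det(\Gamma+\lambda I)$. The one of order $q$ is therefore at most $\lambda(1+\alpha)$. Let polynomials act through the backshift, and let $\|\cdot\|_1,\|\cdot\|_2$ denote norms of coefficients. We obtain

$$\operatorname{Var}(A\eta)\le\lambda\alpha,\qquad\|A-1\|_2^2\le\alpha .$$

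The mean of $\ln|A|^2$ over the unit circle is zero, and $(\ln(1/t)-1)_+\le t-1-\ln t$. So the mean of $(\ln|A|^{-2}-1)_+$ is at most $\alpha$. Poisson's formula gives $\ln|A(z)|^{-2}\le1+2\alpha/(1-|z|)$.

Write $1/A=1+\sum_{j\ge1}b_jz^j$. From $1/A-1=(1-A)/A$ we get

$$\sum_{j\ge1}b_j^2r^{2j}\le\alpha\,e^{1+2\alpha/(1-r)},\qquad 0<r<1 .$$

For an integer $s\ge1$, the choice $r=e^{-\sqrt{\alpha/s}}$ gives $\sum_{j\le s}b_j^2\le e\,\alpha\,e^{6\sqrt{\alpha s}}$.

Put $B=1+\sum_{1\le j<s}b_jz^j$ and $\beta=e^{4\sqrt{\alpha s}}$. Then $\|B\|_1\le2\beta$ and $\|B-1\|_2\le2\sqrt\alpha\,\beta$. Moreover, $AB=1-z^sQ$ with $\deg Q<q$, and

$$\|Q\|_2\le\|A-1\|_2\|B\|_1+\|B-1\|_2\le4\sqrt\alpha\,\beta,\qquad \operatorname{Var}(AB\eta)\le4\lambda\alpha\beta^2 .$$

Now $\eta_{q+s}=(Q\eta)_q+(AB\eta)_{q+s}$. By (7) and the Gaussian tail bound, $|\eta_{q+s}|\le6\beta\sqrt{\alpha S}$ with probability at least $1-2e^{-u}$.

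For $x$ outside $J$ or at an endpoint, sample $J$ with mesh $T/q$ and let $q\to\infty$, reversing time if necessary. Then $\alpha S\to4u\|\eta\|_J^2/T$ in probability, and $\alpha s\to4u\,d_J(x)/T$. This gives the lemma with 12 in place of 17. For $x$ inside $J$, use the longer of the two parts into which $x$ divides $J$. ∎

Applied to real and imaginary parts, Lemma 2 covers complex filters of $\xi$, with $4e^{-u}$ in place of $2e^{-u}$.

### S.2.3. A bound that is uniform over filters

Let $\mathcal C_m$ be the class of filters supported in $[-4,4]$ with $\mathcal I_m\le31$. We write the remaining proofs of Section S.2 for $m=0$. For general $m$, translate all transfer functions by $m$ and modulate the kernels accordingly. No symmetry of $\mu$ about $m$ is used. From now on, $R\ge\Omega$ is a power of two.

Let $\mathcal E$ be the absolutely convex class of filters with $|F(z)|\le e^{K_0(\Omega+|z|)}$ on $\mathbb C$. Put $N_0=12K_0+2$ and $x_j=\pi j/N_0$.

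The *$R$-code* of $F\in\mathcal E$ is the list of numbers $\tau_j$ obtained by rounding $F(x_j)$, for $|x_j|\le4R$, to the grid $\delta^2(\mathbb Z+i\mathbb Z)$. Its length is

$$u_R(F)=20\sum_j(L+\ln^+|\tau_j|),\qquad\text{so that}\qquad 20RL\le u_R(F)\le KR^2 .$$

**Lemma 3.** *For a suitable absolute constant $K_0$:*

*(a) $\mathcal C_0\subset\mathcal E$, and $\sum_Ru_R(F)/R^2\le K$ for every $F\in\mathcal C_0$.*

*(b) If $F,F'\in\mathcal E$ have the same $R$-code, then $F-F'$ agrees on $[-R,R]$ with the transfer function of a kernel bounded by $KR^2\delta^2/(1+t^2)$.*

*Proof.* (a) Let $f=\ln(1+|F|)$ on $\mathbb R$. Then $\ln^+|F(x+iy)|$ is at most $4|y|$ plus the Poisson integral of $f$. Since $\mathcal I_0(F)\le31$, we obtain, for $r\ge\Omega$,

$$\int_{-r}^r\ln^+|F(x+iy)|\,dx\le\int_{-2r}^{2r}f+Kr|y|,\qquad\int_{-2r}^{2r}f\le Kr^2 .$$

The function $\ln^+|F|$ is subharmonic. Averaging it over the disc with centre $z$ and radius $\Omega+|z|$ gives $F\in\mathcal E$. Averaging over the unit discs centred at the $x_j$ gives

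$$u_R(F)\le K\Big(RL+\int_{-10R}^{10R}f\Big).$$

Divide by $R^2$ and sum over $R$. The result is at most $K(1+\mathcal I_0(F))$.

(b) Let $D=F-F'$, and let $x$ be complex, with $|\operatorname{Re}x|\le2R$ and $|\operatorname{Im}x|\le1$. By continuity, we may assume that $x$ is not one of the $x_j$. Integrate

$$\frac{D(z)\,\sin(N_0x)}{(z-x)\sin(N_0z)}\,e^{-N_0(z-x)^2/(2R)}$$

around a rectangle. Its horizontal sides are $\operatorname{Im}z=\pm R$. Its vertical sides lie midway between consecutive points $x_j$, at abscissas in $\pm[3R,4R]$.

On this rectangle, $|\sin(N_0z)|\ge e^{N_0|\operatorname{Im}z|}/4$. The integrand is thus at most $KR^{-1}e^{6K_0R-N_0R/2}=Ke^{-R}/R$. The residue theorem gives

$$|D(x)|\le K\sum_{|x_j|\le4R}|D(x_j)|+Ke^{-R}\le KR\delta^2 .$$

By Cauchy's estimates, the same bound holds for $D'$ and $D''$ on $[-R-1,R+1]$. Multiply $D$ by a smooth cutoff supported in that interval and equal to one on $[-R,R]$. Then take the inverse Fourier transform. ∎

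We need low-pass kernels with fast decay. The function

$$\varphi(x)=\prod_{j\ge1}\frac{\sin(x/(8j^2))}{x/(8j^2)}$$

is the characteristic function of a law on $[-\frac14,\frac14]$. Its factors with $j^2\le|x|/22$ are at most $1/e$ in modulus. Hence $|\varphi(x)|\le e^{-\sqrt{|x|}/10}$ for $|x|\ge22$.

For integers $k\ge1$, put

$$\chi_{R,k}(x)=\frac{\sin(3Rx/4)}{\pi x}\,\varphi(Rx/k)^k .$$

Its Fourier transform takes values in $[0,1]$, equals one on $[-R/2,R/2]$, and vanishes outside $[-R,R]$. Furthermore,

$$|\chi_{R,k}(x)|\le Re^{-\sqrt{kR|x|}/10},\qquad|x|\ge22k/R . \tag{8}$$

The following quantity measures the failure of the inequality in Lemma 2:

$$\mathcal D(\eta,u,J)=\int_{\mathbb R}\Big(|\eta_x|\,e^{-8\sqrt{u\,d_J(x)/|J|}}-17\sqrt{u/|J|}\,\|\eta\|_J\Big)_+\frac{dx}{1+x^4}.$$

An *$R$-interval* is a subinterval of $[0,n]$, of length at least one, with endpoints in $R^{-1}\mathbb Z$.

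**Lemma 4.** *Under **Assumption A1**, with probability at least $1-K\delta$,*

$$\mathcal D\big(\chi_{R,k}*F\xi,\ u_R(F),\ J\big)\le(nR)^K\delta\sqrt{v_0}$$

*simultaneously for all $R$, all $k\le R^2$, all $F\in\mathcal E$ and all $R$-intervals $J$.*

*Proof.* For each $R$-code that occurs, fix a deterministic representative $F'\in\mathcal E$. Since $\mu([-R,R])\le2R^2v_0$, Lemma 2 and the Cauchy–Schwarz inequality give

$${\rm E}\,\mathcal D\big(\chi_{R,k}*F'\xi,u_R(F'),J\big)\le KRe^{2K_0R}\sqrt{v_0}\;e^{-u_R(F')/2}.$$

The sum of $e^{-5(L+\ln^+|\tau|)}$ over the rounding grid is at most $K\delta\le1$. Hence the sum of $e^{-u_R/4}$ over all codes is at most one. The sum of $e^{-u_R/2}$ is then at most $e^{-5RL}$.

Summing over codes, $k$, $J$ and $R$, the total expectation is at most $\delta^2\sqrt{v_0}$. So, with probability at least $1-\delta$, all representatives have $\mathcal D\le\delta\sqrt{v_0}$.

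Next, let $W_{R,k}=\int|\chi_{R,k}*\xi|(t)\,(1+t^2)^{-1}dt$. Then ${\rm E}\sum_{R,k}R^{-4}W_{R,k}\le K\sqrt{v_0}$. With probability at least $1-K\delta$, we thus have $W_{R,k}\le R^4\sqrt{v_0}/\delta$ for all $R$ and $k$.

If $F'$ represents $F$, Lemma 3(b) gives

$$|\chi_{R,k}*(F-F')\xi|(x)\le KR^2\delta^2(1+x^2)W_{R,k}.$$

Replacing $F'$ by $F$ therefore increases $\mathcal D$ by at most $(nR)^K\delta\sqrt{v_0}$. ∎

### S.2.4. Low frequencies of an observed filter output

We work on the event of Lemma 4, and assume that $\int\xi_t^2(1+t^2)^{-1}dt<\infty$, which holds almost surely.

The output $F\xi$ may be moderate on $[0,T]$ and very large elsewhere. The next lemma shows that its low frequencies can still be computed from $[0,T]$, almost up to the boundary. Write $\chi_R=\chi_{R,\lceil K_2L\rceil}$, where $K_2$ is a large absolute constant.

**Lemma 5.** *Let $\Omega^2/2\le T\le n$, $a\ge\sqrt{v_0}$, $F\in\mathcal C_0$ and $\eta=F\xi$, with $\|\eta\|_{[0,T]}\le a$. Then, for all $R\le T$,*

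$$\big\|\chi_R*\eta-\chi_R*(\eta\mathbf 1_{[0,T]})\big\|_{[KL/R,\ T-KL/R]}\le\delta a. \tag{9}$$

*Proof.* We descend through the scales, starting from $R=\infty$. Let $K_1$ be a large absolute constant. For $R>T$, put

$$k_R=\Big\lceil K_1\Big(\frac{u_{2R}(F)}{RT}+L+\ln R\Big)\Big\rceil .$$

For $R\le T$, put $k_R=\lceil K_2L\rceil$. This dominates the preceding expression if $K_2$ is large. In all cases $k_R\le R^2$.

Let $d_R=\sum_{R'\ge R}(22k_{R'}+1)/R'$. By Lemma 3(a), $d_R\le KL/R\le1$ for $R\le T$. Let $J_R$ be the smallest $R$-interval containing $[d_R,T-d_R]$. Then $|J_R|\ge T/2$, and $J_R$ is at distance at least $22k_R/R$ from the complement of $J_{2R}$.

Take $s\in J_R$ and $x\notin J_{2R}$. Split the exponent in (8) into three equal parts. Use $|s-x|\ge22k_R/R$ in the first, $|s-x|\ge d_{J_{2R}}(x)$ in the second, and $k_RR\ge1$ in the third. For $K_1$ large, this gives

$$|\chi_{R,k_R}(s-x)|\le Kn^4R\,e^{-k_R/7}\ \frac{\exp\big(-8\sqrt{u_{2R}(F)\,d_{J_{2R}}(x)/|J_{2R}|}\big)}{1+x^4}. \tag{10}$$

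Set

$$\zeta=\eta\mathbf 1_{[0,T]},\qquad \eta_R=\chi_{R,k_R}*\eta,\qquad \Delta_R=\chi_{R,k_R}*(\eta-\zeta),\qquad \vartheta_R=\|\Delta_R\|_{J_R}.$$

The Fourier transforms of the kernels show that $\Delta_R=\chi_{R,k_R}*\Delta_{2R}$. In this convolution, the part of $\Delta_{2R}$ inside $J_{2R}$ contributes at most $\vartheta_{2R}$ to the $L^2$ norm.

For the part outside $J_{2R}$, note that

$$|\Delta_{2R}|\le|\eta_{2R}|+\sqrt R\,a,\qquad \|\eta_{2R}\|_{J_{2R}}\le \vartheta_{2R}+a .$$

Then (10) and Lemma 4, at the scale $2R$, give

$$\vartheta_R\le \vartheta_{2R}+(nR)^Ke^{-k_R/7}(\vartheta_{2R}+a)\le \vartheta_{2R}+\frac\delta R\,(\vartheta_{2R}+a).$$

The exponent $K$ here does not depend on $K_1$, so the last inequality holds for $K_1$ large.

Since $\eta-\zeta$ vanishes on $J_{2R}$, (10) also shows directly that $\vartheta_R\to0$ as $R\to\infty$. Iterating,

$$\vartheta_R+a\le a\prod_{R'\ge R}(1+\delta/R')\le a(1+\delta).\qquad∎$$

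**Proposition 3.** *Under **Assumption A1**, for each $m\in\mathbb R$, the following holds with probability at least $1-K\delta$, simultaneously for all the choices below. Let $\Omega^2\le T\le n$ and $a\ge\sqrt{v_m}$. Let $\eta=\sum_j\pi_jF_j\xi$ be a finite sum, with $\sum_j|\pi_j|\le1$, $F_j\in\mathcal C_m$ and $\|F_j\xi\|_{[0,T]}\le a$. Then:*

*(i) for every interval $I\subset[T-3,T]$,*

$$\Big|\int_Ie^{-ims}\eta_s\,ds\Big|\le L^4T^{-1/2}\|\eta\|_{[0,T]}+n^K\delta a;$$

*(ii) for every $s\in[T-5,T-2]$,*

$$|(G_m\eta)_s|\le K\|\eta\|_{[0,T-4]}+n^K\delta a .$$

*Proof.* As before, take $m=0$. The kernel and the interval in (9) do not depend on $F$. So (9) holds for $\eta$, by the triangle inequality. Lemma 4 also applies to $\eta$, because $\sum_j\pi_jF_j\in\mathcal E$.

Let $\psi$ be a bump of width $b\in[2\Omega/T,1]$, supported in $[cb,T-cb]$. Choose $R\in[\Omega/b,2\Omega/b)$. Then $\|\psi-\chi_R*\psi\|_{\mathbb R}\le\delta$. Since $L/R\le bL/\Omega$, the support of $\psi$ lies in an $R$-interval $J$, of length at least $T/2$, on which (9) holds. It follows that

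$$\Big|\int\psi\,\eta-\int\psi\,(\chi_R*\eta)\Big|\le K\delta a,\qquad\|\chi_R*\eta\|_J\le\|\eta\|_{[0,T]}+\delta a. \tag{11}$$

Apply Lemma 4 on $J$, with $u_R\le KR^2$. Since $bR\le2\Omega$, we obtain

$$\Big|\int\psi\,\eta\Big|\le K\Omega\,T^{-1/2}\|\eta\|_{[0,T]}+n^K\delta a .$$

Take a smooth partition of unity on $I$, refined dyadically towards its endpoints. It writes $\mathbf 1_I$ as a sum of at most $K\ln n$ such bumps, plus a remainder. The remainder is bounded by one and is supported on a set of measure $K\Omega/T$. By the Cauchy–Schwarz inequality, it contributes at most $K(\Omega/T)^{1/2}\|\eta\|_{[0,T]}$. Since $K\Omega\ln n\le L^4$, this proves (i).

For (ii), use the first inequality in (11), with $\psi=g(\cdot-s)$, $b=1$ and $R=\Omega$. Let $J'=[1,\lfloor T\rfloor-5]$. Inequality (9), with $T-4$ in place of $T$, gives

$$\|\chi_\Omega*\eta\|_{J'}\le\|\eta\|_{[0,T-4]}+\delta a .$$

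The support of $\psi$ is within distance 5 of $J'$, and $u_\Omega/|J'|\le K$. Lemma 4 on $J'$ now gives (ii). ∎

## S.3. Proofs of the lower bounds

*Proof of Proposition 1.* Let ${\rm P}_0$ and ${\rm P}_1$ be the laws on $[0,n]$ of the stationary solutions of $d\xi_t=-\theta\xi_t\,dt+dW_t$, with $\theta_0=1$ and $\theta_1=1+n^{-1/2}$. Both variances are at most $1/2$. By the Markov property, the excess over $\mathcal R_p$ is ${\rm E}_j\|\widehat X_n-e^{-\theta_j\,\cdot}\xi_n\|_H^2$.

By Girsanov's formula, the Kullback–Leibler divergence of ${\rm P}_0$ from ${\rm P}_1$ is

$$\tfrac14+\tfrac12(\theta_1-1-\ln\theta_1)\le\tfrac12 .$$

Pinsker's inequality shows that ${\rm P}_0\wedge{\rm P}_1$ has mass at least $1/2$. Choose $c_0>0$ with ${\rm P}_0(|\xi_n|\le c_0)=1/4$. Then $\int\xi_n^2\,d({\rm P}_0\wedge{\rm P}_1)\ge c_0^2/4$. The sum of the two excess errors is therefore at least

$$\frac{c_0^2}{8}\,\|e^{-\theta_0\,\cdot}-e^{-\theta_1\,\cdot}\|_H^2\ge \frac cn .\qquad∎$$

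*Proof of Proposition 2.* Fix $b\in(0,1)$, an integer $q\ge1$ and $\Lambda>2$. For $1\le j\le q$, let $f_j$ be $\mathbf 1_{(0,b)}(t)\cos(j\Lambda t)$, normalized in $L^2$, and fix a sign $\varepsilon_j$.

Take a unit-rate Poisson process $\{t_k\}$, with independent uniform marks $j_k\in\{1,\dots,q\}$ and independent symmetric signs $s_k$. Put

$$\xi_t=\sum_ks_k\big[f_{j_k}(t-t_k)+\varepsilon_{j_k}f_{j_k}(t-t_k-1)\big].$$

This process is zero-mean, strictly stationary and mean-square continuous, with $\sigma^2=2$. Its spectral density is $(2\pi q)^{-1}\sum_j|\widehat f_j(\omega)|^2\,|1+\varepsilon_je^{-i\omega}|^2$.

Choose a real polynomial $Q(\omega)$ in $\cos(\omega/q)$, of degree less than $q$, with $Q(\pm j)=\varepsilon_j/2$. The filter $Q(\omega/\Lambda)$ is supported in $[-1/\Lambda,1/\Lambda]$. For $t\in[1/\Lambda,1-1/\Lambda]$, predict $\xi_{t+1}$ by the output of this filter at $t$. For the other $t\in(0,1)$, predict zero.

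As $\Lambda\to\infty$, $|\widehat f_j|^2$ concentrates within $o(\Lambda)$ of $\pm j\Lambda$. Moreover,

$$(e^{i\omega}-\varepsilon_j/2)(1+\varepsilon_je^{-i\omega})=e^{i\omega}+\varepsilon_j/2-e^{-i\omega}/2 .$$

Hence $\mathcal R_1^{\rm lin}\le3/2+o(1)$, for every choice of the signs $\varepsilon_j$.

Now make the $\varepsilon_j$ independent and symmetric, and condition on the points and their marks. If the points in $[-2,n+1]$ have distinct marks, all pulses meeting $[0,n+1]$ have independent symmetric signs. Each pulse starting in $(n,n+1-b)$ then adds one to the conditional variance of $X_n$ given the data.

The probability of distinct marks tends to one as $q\to\infty$, and does not depend on $\Lambda$. So the error of any predictor, averaged over the $\varepsilon_j$, is at least $2(1-b)-o(1)$ as $q\to\infty$, uniformly in $\Lambda$. Let $\Lambda\to\infty$, then $q\to\infty$, then $b\to0$. The supremum in Proposition 2 is at least $(2-3/2)/2=1/4$. ∎
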